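# Submodular Bandits with Unknown Topics: Learning to Diversify When Articles Last Two Days

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear submodular bandits learn how much a user cares about each topic, but the topics must be supplied in advance. We study whether they can be learned from the same clicks. Utility follows the probabilistic coverage model, and each topic is an unknown linear function of raw article features. Articles arrive in independent daily batches from a fixed but arbitrary distribution, and remain available for $\tau$ days.

For every $\tau\ge2$, we give a polynomial-time algorithm whose expected $(1-1/e)$-regret is $\tilde O(\sqrt T)$ times a polynomial in the problem size. It needs no separation, conditioning or identifiability assumption. We also prove two lower bounds, assuming that learning parity with noise is subexponentially hard. For $\tau=1$, no polynomial-time algorithm converges at a polynomial rate to any constant fraction of the optimum. For each fixed $\tau\ge2$, no polynomial-time algorithm improves the exponent $1/2$.

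## 1 Introduction

To recommend a diverse set of articles, a system needs to know which articles are redundant. Yue and Guestrin [24] encode this knowledge in a given collection of submodular topic functions, and learn the weight of each topic with $\tilde O(\sqrt T)$ regret. In their user study, the topics came from labeling articles by genre and fitting a linear model to each genre. They name learning the topics from user feedback as an important open direction. Two obstacles stand in the way.

**Challenge 1: high degree.** Once topics are unknown, the utility of $L$ articles is a polynomial of degree $L$ in their features. With $m$ features, treating its coefficients as unknowns gives a linear bandit of dimension about $\binom{m+L}{L}$. Recovering the topics first need not be possible, because different collections of topics can induce the same utility.

**Challenge 2: expiring articles.** Each day brings new articles, and the system tests only one list per day. It must therefore judge the redundancy of articles that it has never displayed.

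We show that tractability depends on how long articles remain available. Suppose that there are $d$ linear topics and that daily batches are independent and identically distributed (i.i.d.). Articles within a batch may be arbitrarily correlated.

- If articles last $\tau\ge2$ days, our algorithm OVERLAPGREEDY runs in polynomial time and has expected $(1-1/e)$-regret $\mathrm{poly}(d,m,L)\cdot\tilde O(\sqrt{\tau T})$ against the best list of each day (Theorem 1).
- Under a subexponential hardness assumption for learning parity with noise (LPN), the case $\tau=1$ is intractable at every constant approximation ratio. For fixed $\tau\ge2$, the exponent of $T$ in Theorem 1 is optimal among polynomial-time algorithms (Theorem 2).

A second day helps because it lets the system display two independent, identically distributed lists together. The clicks lost to their overlap measure a positive semidefinite kernel of rank at most $d$. We use this kernel to compress a list into $d$ numbers, one article at a time, and show that the compression errors only add across slots.

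## 2 Coverage Models with Unknown Topics

An article $a$ has an observed feature vector $x_a\in\mathbb R^m$. Topic $i\in\{1,\dots,d\}$ has a hidden parameter $\theta_i\in\mathbb R^m$ and a hidden weight $w_i\ge0$. We use the probabilistic coverage model of [9]:
$$P(i|a)=\theta_i^\top x_a,\qquad F_i(A)=1-\prod_{a\in A}\bigl(1-P(i|a)\bigr),\qquad F(A)=\sum_{i=1}^d w_iF_i(A).\tag{1}$$
We require $P(i|a)\in[0,1]$ and $F(\{a\})\le1$ for every article that can occur. The function $F$ is then monotone and submodular. Two further properties will be used.

**Linear Gains.** For fixed $A$, the gain of an article $a\notin A$ is linear in $x_a$:
$$g(a|A)=F(A\cup\{a\})-F(A)=\sum_i w_i\bigl(1-F_i(A)\bigr)\theta_i^\top x_a\in[0,1].\tag{2}$$

**Overlap Is an Inner Product.** Let $\phi(A)=(\sqrt{w_i}F_i(A))_{i\le d}$, so that $\|\phi(A)\|^2\le F(A)\le|A|$. The quantity $1-F_i$ is multiplicative over disjoint sets. Hence, for disjoint $S,S'$,
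$$F(S)+F(S')-F(S\cup S')=\langle\phi(S),\phi(S')\rangle.\tag{3}$$

## 3 Problem Formulation

A *batch* is a tuple of at least $L$ and at most $N$ articles. Batches $B_{2-\tau},\dots,B_T$ are drawn i.i.d. from an unknown distribution. Distinct articles may have equal features. On day $t=1,\dots,T$:

- The algorithm sees the features of the *pool* $\mathcal A_t=(B_{t-\tau+1},\dots,B_t)$.
- It displays a list $A_t$ of at most $L$ distinct articles from the pool.
- It observes a reward in $[0,1]$ for each slot. The mean reward is the gain (2) of that article over the articles above it.

Given all batches and the past, the law of the reward vector depends only on the features of the displayed list. Rewards within a list may be dependent. The algorithm knows $m,L,\tau,T$ and an upper bound $d$ on the number of topics.

Let $\rho=\mathbf E\max_{A\subseteq\mathcal A_t,|A|\le L}F(A)$, and define
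$$\mathrm{Reg}_\alpha(T)=\alpha\rho T-\mathbf E\sum_{t=1}^T F(A_t).\tag{4}$$
For $\alpha=1-1/e$, this is the expectation of the greedy regret of [24].

## 4 Algorithm and Main Results

OVERLAPGREEDY (Algorithm 1) trains a deterministic policy one slot at a time and then deploys it. Each training *trial* occupies its own block of $3\tau$ days. Only the list on the last day of a block matters, and the other lists are arbitrary.

**Algorithm 1** OVERLAPGREEDY

```
1: n ← ⌊T / (336 τ L²)⌋;  if n < 2, display arbitrary lists throughout
2: for ℓ = 1, …, L do
3:    run n gain trials and fit the predictor ĝ_ℓ
4:    if ℓ < L then, for each segment j = 1, …, 6,
5:       run n overlap trials and fit the matrix W_ℓ^j
6: end for
7: apply the trained policy on all remaining days
```

**Splitting Lists into Segments.** To use (3), we need two lists that fit on one page and come from different batches. Partition the $\tau$ batch positions of a pool into three groups, each of size at most $\lfloor\tau/2\rfloor$. A group may be empty. Each group owns two *segments* of capacity $\lfloor L/2\rfloor$.

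An article selected in a slot $\ell<L$ joins the first non-full segment of its batch's group. There is always room, since $2\lfloor L/2\rfloor\ge L-1$. Write $S_\ell^j$ for segment $j$ after $\ell$ slots. The policy maintains a *code* $\psi_\ell^j\in\mathbb R^d$, starting from $\psi_0^j=0$. The code approximates $\phi(S_\ell^j)$ up to an orthogonal transformation.

**Selecting Articles.** In slot $\ell$, the policy finds unselected articles $b_1,\dots,b_m$, possibly with repetitions, such that every unselected $a$ satisfies $x_a=\sum_k\lambda_{ak}x_{b_k}$ with $|\lambda_{ak}|\le2$. Such an approximate barycentric spanner always exists and can be computed in polynomial time [2]. The policy selects an article maximizing
$$\sum_{k=1}^m\lambda_{ak}\,\hat g_\ell(\psi_{\ell-1}^1,\dots,\psi_{\ell-1}^6,x_{b_k}).\tag{5}$$
If $\ell<L$, let $x_\ell^j$ be this article's feature vector when it joins segment $j$, and $0$ otherwise. The codes become
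$$y_\ell^j=(1,\psi_{\ell-1}^j)\otimes(1,x_\ell^j),\qquad \psi_\ell^j=\mathrm{clip}(W_\ell^jy_\ell^j),\tag{6}$$
where $\mathrm{clip}(v)=v$ if $\|v\|^2\le4L$, and $\mathrm{clip}(v)=0$ otherwise.

**Measuring Overlap.** On the last day of a block, $\tau$ of its batches are live and $2\tau$ have expired. An overlap trial for segment $j$ assembles two virtual pools with no batch in common. Each has live batches in the positions of $j$'s group, and expired batches elsewhere. Running the policy for $\ell$ slots on these pools gives two i.i.d. copies $(y,S)$ and $(y',S')$ of $(y_\ell^j,S_\ell^j)$.

The sets $S,S'$ are live and disjoint, and $|S\cup S'|\le L$. The trial displays one of $S,S',S\cup S'$ uniformly at random. It records $R$, equal to $3$ times the total reward in the first two cases and $-3$ times the total reward in the third. By (3), $R$ has conditional mean $\langle\phi(S),\phi(S')\rangle$.

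**Fitting Codes.** Given the trials $(y_{2k-1},y_{2k},R_k)_{k\le n}$, let $\Sigma=\frac1{2n}\sum_sy_sy_s^\top$. As a function of $\Sigma$, choose a matrix $Q$ with $\mathrm{rank}(\Sigma)$ rows such that $Q\Sigma Q^\top=I$. Set $u_s=Qy_s$ and
$$\hat G=\frac1{2n}\sum_{k=1}^nR_k\bigl(u_{2k-1}u_{2k}^\top+u_{2k}u_{2k-1}^\top\bigr).\tag{7}$$
Let $\tilde G$ be a positive semidefinite matrix of rank at most $d$ nearest to $\hat G$ in Frobenius norm. It is obtained by truncating the eigendecomposition. Write $\tilde G=V^\top V$, where $V$ has $d$ rows, and set $W_\ell^j=VQ$.

**Fitting Gains.** A gain trial runs the policy for $\ell-1$ slots on the real pool. It places a uniformly random $b\in(b_1,\dots,b_m)$ in slot $\ell$, and records that slot's reward together with
$$v^j=(1,\psi_{\ell-1}^j)\ \ (j\le6),\qquad v^7=x_b,\qquad z=v^1\otimes\cdots\otimes v^7.$$
Start from the index set $I_1=\{1,\dots,n\}$. While $I_h$ is nonempty:

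1. Let $\Sigma_h^j$ be the average of $v^j(v^j)^\top$ over $I_h$.
2. Say that an input *passes test $h$* if, for all $j\le7$, it satisfies $v^j\in\mathrm{range}(\Sigma_h^j)$ and $(v^j)^\top(\Sigma_h^j)^+v^j\le14\dim(v^j)$.
3. Let $J_h\subseteq I_h$ be the trials that pass. Fit $\beta_h$ by least squares of reward on $z$ over $J_h$, and set $I_{h+1}=I_h\setminus J_h$.

The predictor $\hat g_\ell$ returns $\beta_h^\top z$, truncated to $[0,1]$, for the first test $h$ that its input passes. It returns $0$ if there is none.

**Theorem 1.** *In the setting of Sections 2 and 3 with $\tau\ge2$,* OVERLAPGREEDY *runs in time polynomial in $d,m,L,N,\tau,T$ and satisfies*
$$\mathrm{Reg}_{1-1/e}(T)\le\tilde O\bigl(d^7m^4L^6\sqrt{\tau T}\bigr),$$
*where $\tilde O$ hides only absolute constants and powers of $\log T$.*

Appendix A contains the proof. The regret bound does not depend on the batch distribution, the batch size, the norms of features or topics, or the smallest weight. Running time counts real arithmetic operations and symmetric eigendecompositions.

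## 5 Hardness Analysis: Articles That Last One Day

An LPN sample is a pair $(\xi,\langle s,\xi\rangle+e)$ over $\mathbb F_2$. The secret $s\in\mathbb F_2^\nu$ is drawn uniformly once. Each sample has a fresh uniform $\xi\in\mathbb F_2^\nu$ and a fresh $e\sim\mathrm{Bernoulli}(\eta)$.

**Assumption 1.** For every constant $\eta\in(0,1/2)$, no algorithm with running time $2^{O(\nu^{0.7})}$ distinguishes LPN samples from uniform samples with constant advantage for all large $\nu$.

The best known algorithms take time $2^{O(\nu/\log\nu)}$ [5]. Our reduction uses the learner as a black box, so it applies to whichever model of computation the assumption is made for.

**Theorem 2.** *Suppose Assumption 1 holds. Fix $\alpha\in(0,1]$, $\gamma\in(0,1/2)$ and $\tau\ge1$. No algorithm with running time polynomial in $d,m,L,N,T$ guarantees, on all instances,*
$$\mathrm{Reg}_\alpha(T)\le\mathrm{poly}(d,m,L,N)\cdot\begin{cases}T^{1-\gamma}&\text{if }\tau=1,\\ T^{1/2-\gamma}&\text{if }\tau\ge2.\end{cases}$$
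*This holds even if the batch distribution is known and the slot rewards are independent Bernoulli variables.*

Appendix B contains the proof. It hides the good articles of each batch behind a secret parity, and symmetrizes the topics so that clicks on a single batch depend only on that parity. The case $\tau=1$ is a special case of the arbitrary pools allowed in [24]. Thus, under Assumption 1, the guarantee of [24] has no efficient extension to unknown topics without some restriction on the pools.

## 6 Related Work

**Submodular Bandits.** Feature-free methods [19, 21], including recent work such as [17], use a fixed ground set. Changing pools have been handled with a known basis [24] or a known kernel [6]. Foster and Rakhlin [11] treat general utility classes by assuming an online regression oracle. Their oracle for finite classes gives polynomial convergence on the instances of Theorem 2 when running time is unrestricted, so our lower bound for $\tau=1$ is purely computational. We know of no earlier polynomial-time regret guarantee for (1) with unknown topics and arbitrary batch distributions.

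**Latent Variable Models.** The closest technique is the implicit moment estimation of Liu and Li [15] and Diakonikolas and Kane [8]. From them we take the idea of alternately tensoring with a new vector and compressing to low rank. Their framework requires bounded-variance estimators of parameter moment tensors, which arbitrary batches need not provide. We instead compress functions of a list, under the distribution induced by the policy itself.

Kernels between two views also underlie contrastive topic representations [22]. Parameter recovery for mixtures of products relies on separation conditions [13], which we avoid. Training one slot at a time follows forward training [20], and the tests in our gain predictor adapt the outlier removal of [4].

**Hardness.** Known barriers concern predicting coverage functions [10] and optimizing them from passive samples [3]. Theorem 2 concerns a learner that chooses its own lists and needs only a constant approximation. Its proof borrows the interpolation of parity on central Hamming weights [1, 7], and the simulation of a noisy channel from a single noisy bit [14].

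## 7 Discussion of Limitations and Future Work

**Independent Batches.** Real news is correlated across days. Theorem 2 rules out arbitrary pools, but intermediate models such as mixing processes remain open. We also assume that topics are exactly linear in the supplied features.

**Size of the Bound.** The polynomial in Theorem 1 is large, and we make no claim of practicality. The $\sqrt T$ rate uses the margin between $1-1/e$ and the greedy ratio $1-(1-1/L)^L$. Against the latter ratio, we prove only that the trained policy has error $\mathrm{poly}(d,m,L)\cdot\tilde O(n^{-1/4})$; see (11).

## 8 Conclusion

With i.i.d. batches and linear topics, clicks alone suffice to diversify in polynomial time once articles last two days. Under Assumption 1, one day does not suffice, and the regret exponent $1/2$ is the best that a polynomial-time algorithm can achieve.

# Supplementary Material

## A Theoretical Analysis

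The proof of Theorem 1 has three steps:

- We show that squared errors in the codes accumulate additively over slots.
- We convert accurate codes into accurate gains, with an error that scales as $\sqrt\rho$.
- We absorb this error, and the cost of training, into the margin of the greedy algorithm.

Write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms. We use two standard facts.

**Fact 1** [18]. *For positive semidefinite $G,G'$, we have $\|G^{1/2}-G'^{1/2}\|_F^2\le\|G-G'\|_*$.*

**Fact 2** [12, 23]. *Let $\{f_\omega:\omega\in\mathbb R^p\}$ take values in $[0,c]$. Suppose that "$f_\omega(\zeta)>t$" is a fixed Boolean combination of $k$ polynomial inequalities of degree at most $4$ in $(\omega,\zeta,t)$. Then the class has pseudo-dimension $O(p\log(k+1))$, and for i.i.d. $\zeta_1,\dots,\zeta_n$,*
$$\mathbf E\sup_\omega\Bigl|\mathbf Ef_\omega-\frac1n\sum_sf_\omega(\zeta_s)\Bigr|=O\Bigl(c\sqrt{p\log(k+1)/n}\Bigr).$$

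Each fitting step uses fresh blocks of days. Conditional on the earlier steps, its trials are therefore i.i.d.

### A.1 Bounding the Error of the Codes

**Lemma 1.** *Let $n\ge2$, and let $(y_s,\phi_s)_{s\le2n}$ be i.i.d. copies of $(y,\phi)\in\mathbb R^D\times\mathbb R^d$, where $\|\phi\|^2\le L$. Given these, let $R_1,\dots,R_n\in[-3L,3L]$ be independent with means $\langle\phi_{2k-1},\phi_{2k}\rangle$. The matrix $W=VQ$ fitted through (7) satisfies, for every fixed matrix $M$,*
$$\mathbf E\min_{U\text{ orthogonal}}\mathbf E_{y,\phi}\|U\,\mathrm{clip}(Wy)-\phi\|^2\le\mathbf E\|My-\phi\|^2+O\bigl(LD\sqrt{d/n}\bigr).$$

The coefficient $1$ on the first term matters, because the lemma will be iterated up to $L$ times.

*Proof.* Let $C=\frac1{2n}\sum_s\phi_su_s^\top$ and $G=C^\top C$. Since $\frac1{2n}\sum_su_su_s^\top=I$, the vectors $Cu_s$ form the least-squares fit of $\phi_s$ on $u_s$. They are also the least-squares fit on $y_s$, because $Q$ is injective on the range of $\Sigma$.

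*Estimating $G$.* Define
$$H_{st}=\tfrac12\langle\phi_s,\phi_t\rangle(u_su_t^\top+u_tu_s^\top),$$
and let $\bar H$ be its average over $s\ne t$. The matrix $G$ is its average over all $(s,t)$. We have $\|H_{st}\|_F\le L\|u_s\|\|u_t\|$. The average of $\|u_s\|^2$ is at most $D$, so the average of $\|u_s\|^2\|u_t\|^2$ over $s\ne t$ is at most $2D^2$. Diagonal terms form a $1/(2n)$ fraction of all terms, which gives $\|G-\bar H\|_F\le2LD/n$.

Condition on the unordered sample, which determines $Q,G,\bar H$. The $n$ observed pairs then form a uniformly random perfect matching. For an edge $e=\{s,t\}$, put $h_e=H_{st}-\bar H$. Since $\sum_eh_e=0$, summing over ordered pairs of disjoint edges gives
$$\sum_{e\cap e'=\emptyset}\langle h_e,h_{e'}\rangle=\sum_e\|h_e\|_F^2-\sum_s\Bigl\|\sum_{e\ni s}h_e\Bigr\|_F^2\le\sum_e\|h_e\|_F^2.$$
Each edge is disjoint from $\binom{2n-2}2\ge n-1$ others. Two distinct edges of the matching thus satisfy $\mathbf E\langle h_e,h_{e'}\rangle\le\mathbf E\|h_e\|_F^2/(n-1)$, and so
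$$\mathbf E\Bigl\|\frac1n\sum_kH_{2k-1,2k}-\bar H\Bigr\|_F^2\le\frac2n\mathbf E\|h_e\|_F^2\le\frac{4L^2D^2}n.$$
Conditional independence of the $R_k$ gives $\mathbf E\|\hat G-\frac1n\sum_kH_{2k-1,2k}\|_F^2\le18L^2D^2/n$. Together, the three bounds yield
$$\mathbf E\|\hat G-G\|_F\le9LD/\sqrt n.\tag{8}$$

*Taking square roots.* The matrix $G$ is positive semidefinite of rank at most $d$, so $\|\tilde G-G\|_F\le2\|\hat G-G\|_F$. The polar decompositions of $V$ and $C$ show that
$$\mathrm{tr}(\tilde G^{1/2}G^{1/2})\le\|VC^\top\|_*=\max_{U\text{ orthogonal}}\mathrm{tr}(UVC^\top).$$
For a maximizing $U$, Fact 1 and $\mathrm{rank}(\tilde G-G)\le2d$ give
$$\|UV-C\|_F^2\le\|\tilde G^{1/2}-G^{1/2}\|_F^2\le\|\tilde G-G\|_*\le2\sqrt{2d}\,\|\hat G-G\|_F.$$
Least-squares residuals are orthogonal to the regressors. Hence
$$\begin{aligned}\frac1{2n}\sum_s\|UWy_s-\phi_s\|^2&=\|UV-C\|_F^2+\frac1{2n}\sum_s\|Cu_s-\phi_s\|^2\\&\le2\sqrt{2d}\,\|\hat G-G\|_F+\frac1{2n}\sum_s\|My_s-\phi_s\|^2.\end{aligned}$$

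*Passing to new data.* Clipping commutes with $U$. Since $\|\phi\|\le\sqrt L$, it also satisfies $\|\mathrm{clip}(v)-\phi\|\le\min\{\|v-\phi\|,3\sqrt L\}$. Fact 2 applies to the functions $(y,\phi)\mapsto\|\mathrm{clip}(W'y)-\phi\|^2$, with $p=dD$, $k=3$ and $c=9L$. Their expected uniform deviation is $O(L\sqrt{dD/n})$. Taking $W'=UW$ and using (8) proves the lemma. □

Define the code error
$$\epsilon_\ell^j=\min_{U\text{ orthogonal}}\mathbf E_{\mathcal A}\|U\psi_\ell^j-\phi(S_\ell^j)\|^2,$$
where $\mathcal A$ is a fresh pool. It is a function of the training data.

**Lemma 2.** *For all $j$ and $\ell<L$, we have $\mathbf E\epsilon_\ell^j=O(d^{3/2}mL^2/\sqrt n)$.*

*Proof.* Condition on all training before the fit of $W_\ell^j$, and drop the index $j$. Let $U$ attain $\epsilon_{\ell-1}$, and put $P=\mathrm{diag}(\theta_i^\top x_\ell)$. By (1),
$$\phi(S_\ell)=(I-P)\phi(S_{\ell-1})+P\sqrt w,$$
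where $\sqrt w=(\sqrt{w_i})_i$. This also holds when the segment is unchanged, since then $P=0$.

The vector $(I-P)U\psi_{\ell-1}+P\sqrt w$ is affine in each of $\psi_{\ell-1}$ and $x_\ell$. It therefore equals $My_\ell$ for a fixed matrix $M$, and
$$My_\ell-\phi(S_\ell)=(I-P)\bigl(U\psi_{\ell-1}-\phi(S_{\ell-1})\bigr).$$
As $0\preceq P\preceq I$, this vector has mean squared norm at most $\epsilon_{\ell-1}$. Lemma 1 with $D=(d+1)(m+1)$ gives
$$\mathbf E\epsilon_\ell\le\mathbf E\epsilon_{\ell-1}+O(d^{3/2}mL/\sqrt n).$$
The claim follows from $\epsilon_0=0$. □

### A.2 Bounding the Error of the Gains

A gain involves a product over all six segments, and mean squared errors alone do not control products. The tests in the predictor supply the missing pointwise bounds.

**Lemma 3.** *Condition on all training before the fit of $\hat g_\ell$, and let $\epsilon=\sum_j\epsilon_{\ell-1}^j$. Let $g$ be the true gain in slot $\ell$ of a fresh gain trial. Then*
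$$\mathbf E|\hat g_\ell-g|\le\tilde O\bigl(\sqrt{d^5m\rho\epsilon}+d^3m/\sqrt n\bigr).$$

*Proof.* The average of $(v^j)^\top(\Sigma_h^j)^+v^j$ over $I_h$ is at most $\dim(v^j)$. By Markov's inequality and a union bound over the seven values of $j$, we have $|J_h|\ge|I_h|/2$. So there are at most $H=1+\log_2n$ tests. By Cauchy–Schwarz, every linear function $f$ of $v^j$ satisfies
$$f(v_s^j)^2\le\frac{14\dim(v^j)}{|I_h|}\sum_{t\in I_h}f(v_t^j)^2\qquad(s\in J_h).\tag{9}$$

Let $U_j$ attain $\epsilon_{\ell-1}^j$. With sums taken over all $n$ trials, define
$$Y=\sum F(\{b\}),\qquad Z=\sum\sum_{j=1}^6\|U_j\psi_{\ell-1}^j-\phi(S_{\ell-1}^j)\|^2.$$
Then $\mathbf EY\le n\rho$ and $\mathbf EZ=n\epsilon$. Now condition on the pools and displayed lists of all trials. This fixes $Y$, $Z$ and the sets $I_h,J_h$.

*A comparator on $J_h$.* Discard topics of weight zero, and put $q_{ij}=1-F_i(S_{\ell-1}^j)\in[0,1]$. By (2),
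$$g=\sum_iw_i(\theta_i^\top x_b)\prod_{j=1}^6q_{ij}.$$
Let $\hat q_{ij}$ be the least-squares fit of $q_{ij}$ on $v^j$ over $I_h$. Let $\tilde g$ be the same expression as $g$ with $\hat q_{ij}$ in place of $q_{ij}$. Then $\tilde g$ is linear in $z$. We record three bounds.

1. Projection does not increase the mean square. So (9) gives $|\hat q_{ij}|\le\Lambda:=\sqrt{14(d+1)}$ on $J_h$.
2. The function $1-(U_j\psi_{\ell-1}^j)_i/\sqrt{w_i}$ is a candidate fit for $q_{ij}$. So $\sum_{I_h}\sum_{i,j}w_i(\hat q_{ij}-q_{ij})^2\le Z$.
3. In every trial, $\sum_iw_i(\theta_i^\top x_b)^2\le F(\{b\})$. Applying (9) to each $\theta_i^\top x_b$ gives $\sum_iw_i(\theta_i^\top x_b)^2\le14mY/|I_h|$ on $J_h$.

Replace the six factors one at a time and apply Cauchy–Schwarz. On $J_h$, this gives
$$(\tilde g-g)^2\le6\Lambda^{10}\Bigl(\sum_iw_i(\theta_i^\top x_b)^2\Bigr)\sum_{i,j}w_i(\hat q_{ij}-q_{ij})^2.$$
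Therefore $\sum_{J_h}(\tilde g-g)^2\le84\Lambda^{10}mYZ/|I_h|$.

*The fitted predictor.* Least squares projects the rewards onto a space of dimension at most $D_1=(d+1)^6m$ that contains $\tilde g$. The rewards are independent, with means $g$ and variances at most $1$. Truncation to $[0,1]$ cannot increase the error. Thus
$$\mathbf E\sum_{J_h}(\hat g_\ell-g)^2\le84\Lambda^{10}mYZ/|I_h|+D_1.$$
Since $|J_h|\le|I_h|\le n$, Cauchy–Schwarz gives
$$\mathbf E\sum_{J_h}|\hat g_\ell-g|\le\sqrt{84\Lambda^{10}mYZ}+\sqrt{nD_1}.$$
Sum over $h$ and remove the conditioning, using $\mathbf E\sqrt{YZ}\le n\sqrt{\rho\epsilon}$. The expected average error on the training trials is at most
$$H\Bigl(\sqrt{84\Lambda^{10}m\rho\epsilon}+\sqrt{D_1/n}\Bigr).\tag{10}$$

*Passing to new data.* Each test consists of fourteen inequalities on quadratic forms. Indeed, the range condition reads $v^\top\Pi v\le0$, where $\Pi$ projects onto the kernel of $\Sigma_h^j$. Regard these matrices and the $\beta_h$ as free parameters, and $(v^1,\dots,v^7,z,g)$ as the input. Fact 2 applies to $|\hat g_\ell-g|$ with $p=O(H(d^6m+m^2))$, $k=O(H)$ and $c=1$. It adds $\tilde O(d^3m/\sqrt n)$ to (10). □

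### A.3 Bounding Regret

*Proof of Theorem 1.* Every step is linear algebra in dimension polynomial in $d$ and $m$, which gives the running time. If $n<2$, then $T<672\tau L^2$, and the regret is at most $LT=O(L^2\sqrt{\tau T})$. Assume $n\ge2$.

Run the trained policy on a fresh pool. Let $A^{(\ell)}$ be its first $\ell$ articles, and let $\delta_\ell$ be the best available gain in slot $\ell$ minus the selected gain. Gains are linear in features, so the score (5) differs from the true gain by at most $2\sum_k|\hat g_\ell-g|(b_k)$. Hence $\mathbf E\delta_\ell\le4m\,\mathbf E|\hat g_\ell-g|$. Lemmas 2 and 3 and Jensen's inequality give
$$\sum_{\ell=1}^L\mathbf E\delta_\ell\le\sqrt{\rho X}+X\qquad\text{for some }X=\tilde O(d^7m^4L^4/\sqrt n).$$

Let $A^*$ be optimal for the pool. As in [16], monotonicity and submodularity imply
$$F(A^*)-F(A^{(\ell)})\le(1-1/L)\bigl(F(A^*)-F(A^{(\ell-1)})\bigr)+\delta_\ell.$$
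The policy's expected value $\bar F=\mathbf EF(A^{(L)})$ therefore satisfies
$$\bar F\ge\bigl(1-(1-1/L)^L\bigr)\rho-\sqrt{\rho X}-X.\tag{11}$$
Now $(1-1/L)^L\le e^{-1-1/(2L)}\le1/e-1/(8L)$, and $\sqrt{\rho X}\le\rho/(16L)+4LX$. It follows that
$$\bar F\ge\Bigl(1-\frac1e+\frac1{16L}\Bigr)\rho-5LX.$$

Training takes $3\tau n(7L-6)$ days. After $\tau$ further days, each pool is independent of the training data. The total is at most $21\tau Ln\le T/(16L)$ days. Rewards are nonnegative and $\bar F\le\rho$, so the expected total reward is at least $T\bar F-\rho T/(16L)$. We conclude that
$$\mathrm{Reg}_{1-1/e}(T)\le5LXT=\tilde O\bigl(d^7m^4L^6\sqrt{\tau T}\bigr).\qquad\square$$

## B Hardness: Construction and Proof

Apart from the problem parameters, notation in this appendix is local. Suppose that a learner achieves the bound of Theorem 2 with prefactor $(dmLN)^{C_0}$, where $C_0\ge1$. Fix constants
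$$K=2^k\ge\frac8\alpha,\qquad\eta_0=\frac{\alpha}{40k},\qquad\delta=\frac{\alpha}{20Kk},\qquad J=\Bigl\lceil\frac9\gamma\Bigr\rceil,\qquad\eta=\eta_0^J.$$
We will break LPN at noise rate $\eta$. All asymptotics are as $\nu\to\infty$.

### B.1 The Instance

Split the $\nu$ coordinates into $q=\lceil\nu^{2/3}\rceil$ blocks of size at most $\lceil\nu/q\rceil$. For $\xi\in\mathbb F_2^\nu$, let $y(\xi)\in\{0,1\}^q$ list the inner products of $\xi$ with the secret $s$ on each block. The parity of $y(\xi)$ is $\langle s,\xi\rangle$.

Choose a constant $C$ with $4e^{-2C^2}\le\delta$, and let $\mathcal W$ be the set of integers within $C\sqrt q$ of $q/2$. By Hoeffding's inequality, a uniform $q$-bit string of either prescribed parity has Hamming weight in $\mathcal W$ with probability at least $1-\delta$.

Put $r=|\mathcal W|-1\le2C\sqrt q$. Let $p$ be the polynomial of degree at most $r$ that equals $1$ at the odd points of $\mathcal W$ and $0$ at the even ones. For large $q$, Lagrange's formula gives $|p|\le(r+1)q^r$ on $\{0,\dots,q\}$. Set $L=((r+1)q^r)^{2k}$.

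**Batches.** A batch is *hard* with probability $\pi$, and otherwise consists of $L$ articles with zero features. A hard batch has independent uniform $\xi_1,\dots,\xi_k\in\mathbb F_2^\nu$. It contains $L$ articles of each *color* $c\in\{0,1\}^k$, so $N=KL$. Its *good color* is $b=(\langle s,\xi_i\rangle)_{i\le k}$.

**Topics.** There is one topic for each color $c$ and each $z=(z_1,\dots,z_k)\in(\{0,1\}^q)^k$. Only articles of color $c$ cover it, and they do so with probability
$$\frac1L\prod_{i=1}^kp\bigl(|y(\xi_i)\oplus z_i|\bigr)^2\in[0,1].\tag{12}$$
Its weight is $\kappa\mu_c(z)$, where $\kappa\le1$. The distribution $\mu_c$ draws independent $e_i\sim\mathrm{Bernoulli}(\eta_0)$, and then draws each $z_i$ uniformly among strings of parity $1+c_i+e_i$. In particular, $F(\{a\})\le\kappa$.

**Features.** Each factor in (12) has degree at most $2r$ in the signs of the bits of $y(\xi_i)$. It is thus a linear combination of characters $(-1)^{\langle v,\xi_i\rangle}$, where $v$ is supported on at most $2r$ blocks.

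Give the feature vector one section per color. In the article's own section, list all products of $k$ such characters, one for each $\xi_i$. Set the other sections to zero. Then (12) is linear in the features, and neither the features nor the batch distribution depends on $s$.

**Parameters.** We have $d=K2^{qk}$ and $m\le K\bigl((q+1)2^{\lceil\nu/q\rceil}\bigr)^{2rk}$. Hence $dmLN=2^{O(\nu^{2/3})}$. Set
$$T=\bigl\lceil(dmLN)^{8C_0/\gamma}\bigr\rceil,\qquad\kappa=T^{-\gamma/2},\qquad\pi=\begin{cases}1&\tau=1,\\T^{-1/2-\gamma/4}&\tau\ge2.\end{cases}$$
Let $\Gamma=\tau\pi T$. This is the expected number of pairs consisting of a day and a hard batch in that day's pool. Our choices give $\Gamma\to\infty$ and $L\kappa\le T^{-3\gamma/8}$. The assumed regret bound is $o(\kappa\Gamma)$.

**Lemma 4.** *Suppose that a pool contains exactly one hard batch. A list $A$ with $L_c$ articles of each color $c$ satisfies*
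$$F(A)\le\kappa\bigl(L_b/L+k\eta_0+Kk\delta\bigr).$$
*The $L$ articles of color $b$ have utility at least $\kappa/2$.*

*Proof.* Obtain $\tilde b$ by flipping each bit of $b$ independently with probability $\eta_0$. Draw each $z_i'$ uniformly among strings of parity $1+c_i+\tilde b_i$, and set $u_c=\frac1L\prod_ip(|z_i'|)^2$. This is the law of (12) under $\mu_c$. Therefore
$$F(A)=\kappa\sum_c\mathbf E\bigl[1-(1-u_c)^{L_c}\bigr].\tag{13}$$
Given $\tilde b$, all the weights $|z_i'|$ lie in $\mathcal W$ with probability at least $1-k\delta$. In that case $u_c=\mathbf 1[c=\tilde b]/L$. So the term for $c$ in (13) is at most $\Pr(\tilde b=c)L_c/L+k\delta$. Summing, and using $\Pr(\tilde b\ne b)\le k\eta_0$, gives the upper bound. When $L_b=L$, the utility is at least $\kappa(1-k\eta_0-k\delta)(1-1/e)\ge\kappa/2$. □

### B.2 Simulating the User

**Lemma 5.** *From a bit flipped with probability $\eta$, one can generate $J$ copies of the original bit, flipped independently with probability $\eta_0$.*

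*Proof.* Let $P_0,P_1$ be the desired laws on $\{0,1\}^J$. On observing the bit $a$, sample from
$$Q_a=\frac{(1-\eta)P_a-\eta P_{1-a}}{1-2\eta}.$$
This is a probability distribution, because $P_a/P_{1-a}\ge(\eta_0/(1-\eta_0))^J\ge\eta/(1-\eta)$ pointwise. Direct calculation gives $(1-\eta)Q_a+\eta Q_{1-a}=P_a$. □

*Proof of Theorem 2.* The distinguisher runs the learner, subject to its polynomial time bound. For each hard batch it takes $k$ fresh challenge samples. These supply $\xi_1,\dots,\xi_k$ and a label vector $b'$. It applies Lemma 5 to each bit of $b'$, producing $J$ vectors. In the LPN case, conditional on $s$ and the $\xi_i$, these are independent copies of $\tilde b$.

Each displayed hard article is declared *active* independently with probability $\kappa$. All other articles receive reward $0$. For an active article of color $c$, the distinguisher uses the batch's next unused copy of $\tilde b$ to sample $u_c$. It returns reward $1$ with probability $u_c(1-u_c)^h$, where $h$ counts the articles of color $c$ higher in the list. By (13), these are independent Bernoulli rewards with the correct means.

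The simulation halts if a batch runs out of copies. It also halts at a *collision*, meaning a pool with at least two hard batches. Let $X$ be the sum of $L_{b'}/L$ over all simulated days whose pool contains a hard batch. The distinguisher accepts with probability $\min\{1,X/(2\Gamma)\}$. Its running time is $2^{O(\nu^{2/3})}$.

*Halting has little effect.* A batch is displayed in at most $\tau L$ slots. It therefore runs out of copies with probability at most $(\tau L\kappa)^{J+1}=O(T^{-3})$. By a union bound over batches, this changes the expectation of any sum bounded by $T$ by $o(1)$.

Collisions cannot occur for $\tau=1$. For $\tau\ge2$, one occurs with probability $O(T\pi^2)=o(1)$. Batches arriving after the first collision are independent of it, and each hard batch contributes at most $\kappa K$ utility per day. In a real interaction, the expected utility from the first collision onward is thus $o(1)\cdot\kappa K\tau(\tau+\pi T)=o(\kappa\Gamma)$.

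*LPN samples.* Lemma 4 gives $\rho T\ge(1/2-o(1))\kappa\Gamma$. By the regret bound, the learner earns at least $(\alpha/2-o(1))\kappa\Gamma$ in expectation before any collision. By Lemma 4 again, the expected sum of $L_b/L$ over simulated days is at least
$$\bigl(\alpha/2-k\eta_0-Kk\delta-o(1)\bigr)\Gamma.$$
The expected number of days with a hard batch for which $b'\ne b$ is at most $k\eta\Gamma\le k\eta_0\Gamma$. Hence $\mathbf EX\ge(2\alpha/5-o(1))\Gamma$.

Moreover, $X$ is at most $\tau$ times the number of hard batches. That number is binomial with mean $(1+o(1))\Gamma/\tau$, so $\mathbf E(X-2\Gamma)_+=o(\Gamma)$. The acceptance probability is therefore at least $\alpha/5-o(1)$.

*Uniform samples.* Now $b'$ is uniform and independent of the features. It remains independent of the learner's lists until some article of its batch has been active, which happens with probability at most $\tau L\kappa=o(1)$. Until then, $L_{b'}/L$ has conditional mean at most $1/K$. Thus $\mathbf EX\le(1/K+o(1))\Gamma$, and the acceptance probability is at most $\alpha/16+o(1)$.

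The distinguisher has constant advantage, which contradicts Assumption 1. □
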